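# On the number of Jacobian matrices needed in the regularity condition for nonsmooth equations

Claude

*Autonomous unpublished manuscript*

The theory of Newton's method for Lipschitz equations usually requires all convex combinations of limiting Jacobian matrices to have full rank. We ask how many terms these combinations must be allowed to have. For $n\ge2$ equations in $n$ unknowns, with the limits taken in one direction, the answer is exactly $n$. With $n$ terms, the whole directional generalized Jacobian is nonsingular, and Newton sequences converging in that direction do so at least q-linearly. With $n-1$ terms, they may converge arbitrarily slowly. If all directions are used, two terms are known to give local invertibility. We show that no number independent of $n$ suffices once one equation or one unknown is added. For $n\ge 2^{11m^2}$ we construct a Lipschitz function $\mathbf R^n\to\mathbf R^{n+1}$ which vanishes on a line, and a Lipschitz function $\mathbf R^{n+1}\to\mathbf R^n$ which is not open, although in each case every convex combination of $m$ limiting Jacobian matrices has full rank.

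**Keywords:** Newton's method, nonsmooth equations, generalized Jacobian, convergence in a direction, Carathéodory's theorem, convex integration.

## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ be Lipschitz continuous. To solve the equation

$$F(x)=0, \tag{1}$$

Qi and Sun (1993) use the iteration

$$x_{k+1}=x_k-V_k^{-1}F(x_k),\qquad V_k\in\partial F(x_k), \tag{2}$$

where the generalized Jacobian $\partial F(x)$ is the convex hull of the limiting Jacobian matrices at $x$. Their regularity condition is that of the inverse function theorem of Clarke (1976): at the solution $x^*$, all elements of $\partial F(x^*)$ are nonsingular. It gives, for some $\alpha>0$ and all $x,y$ near $x^*$,

$$\|F(x)-F(y)\|\ge\alpha\|x-y\|. \tag{3}$$

Jokka uses (3) to prove the q-superlinear convergence of Newton-type sequences which approach $x^*$ in a direction $u$ and satisfy a condition of Dennis–Moré type. He assumes nonsingularity only for a directional part $\partial_uF(x^*)$ of the generalized Jacobian, and his argument needs (3) only on a narrow sector around $u$. His derivation of (3) (Proposition 3.1 and Lemma 3.1 of his paper) works with convex combinations of $n+1$ matrices. So few terms do not represent every element of a convex hull in $\mathbf R^{n\times n}$. They do detect singularity, since Carathéodory's theorem can be applied to a vector equation $Vs=0$. We ask how far this number can be lowered.

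Convex hulls can be avoided by using other information, such as limits of difference quotients (Kummer, 1991), or semismoothness and the topological index (Gowda, 2004). Among results that use only the Jacobian matrices, the closest to our question is that of Kovalev and Onninen (2011). It implies that combinations of *two* limiting Jacobians suffice for (3) in every dimension. This result concerns a full neighbourhood of $x^*$ and a square system. We show that each of these two restrictions is essential.

On a sector, for $n\ge2$, the number $n+1$ can be lowered to $n$ and no further (Theorem 3.1 and the example after it). The upper bound is not a fact of linear algebra alone: for arbitrary sets of matrices it fails when $n=2,4,8$.

Our main result concerns systems with one additional equation or unknown. Here full rank of the generalized Jacobian still gives (3) or, respectively, openness (Pourciau, 1977), and $n+2$ terms detect a loss of rank. For the openness of piecewise affine functions, three terms suffice (Proposition 4.1). For Lipschitz functions we prove that both problems need more than $\sqrt{(\log_2n)/11}$ terms (Theorem 4.1 and Corollary 4.1). We know of no earlier lower bound that grows with $n$. The exact order of growth remains open.

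Section 2 collects definitions and known theorems. Section 3 treats square systems, and Section 4 treats rectangular ones.

## 2. Theoretical background

We use the Euclidean norm and the induced matrix norm. The open ball with centre $a$ and radius $r$ is $B(a,r)$, and $\mathbf e_i$ is the $i$-th coordinate vector. By $\mathrm{co}_mK$ we denote the set of convex combinations of at most $m$ elements of $K$; it is compact if $K$ is. By $\mathcal J(F,D)$ we denote the set of Jacobian matrices $JF(x)$ at all points $x\in D$ where $F$ is differentiable. We write $\mathcal J(F)$ if $D$ is the whole space.

DEFINITION 2.1 *Chaney (1982).* A sequence of points $x_k\ne x$ converges to $x$ in the direction of a unit vector $u$ if $x_k\to x$ and $(x_k-x)/\|x_k-x\|\to u$.

Equivalently, the sequence eventually lies in each of the open convex sectors

$$S_\rho(x,u)=\Big\{y:\ 0<\|y-x\|<\rho,\ \Big\|\frac{y-x}{\|y-x\|}-u\Big\|<\rho\Big\},\qquad 0<\rho<1.$$

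DEFINITION 2.2 For a Lipschitz function $F$, the sets of limiting Jacobians at $x$, and at $x$ in the direction $u$, are

$$\partial^BF(x)=\bigcap_{\rho}\mathrm{cl}\,\mathcal J(F,B(x,\rho)),\qquad \partial^B_uF(x)=\bigcap_{\rho}\mathrm{cl}\,\mathcal J(F,S_\rho(x,u)).$$

Their convex hulls are denoted by $\partial F(x)$ and $\partial_uF(x)$.

The compact sets being intersected decrease as $\rho\downarrow0$, so they eventually lie in any given neighbourhood of their intersection. It follows that $\partial_uF(x)$ is also the convex hull of the limits of matrices $V_k\in\partial F(x_k)$ with $x_k\to x$ in the direction $u$. This is Jokka's definition.

THEOREM 2.1 (*Mean Value Theorem*) *Clarke (1983).* If $F$ is Lipschitz on the closure of an open convex set $D$, then for all $x,y\in\mathrm{cl}\,D$ there is $W\in\mathrm{co}\,\mathrm{cl}\,\mathcal J(F,D)$ with $F(x)-F(y)=W(x-y)$.

THEOREM 2.2 (*Carathéodory's Theorem*) If $K$ lies in an affine space of dimension $d$, then $\mathrm{co}\,K=\mathrm{co}_{d+1}K$.

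THEOREM 2.3 *Kovalev, Onninen (2011).* Let $D\subset\mathbf R^n$, $n\ge2$, be open and connected, and let $f\in W^{1,n}_{\rm loc}(D,\mathbf R^n)$ be nonconstant. Suppose that there are $\beta>-1$ and $C<\infty$ such that, for almost every $x$ and all $\xi\in\mathbf R^n$,

$$\langle Jf(x)\xi,\xi\rangle\ge\beta\|Jf(x)\xi\|\,\|\xi\|,\qquad \|Jf(x)\|^n\le C\det Jf(x).$$

Then $f$ is a local homeomorphism.

THEOREM 2.4 *John (1968).* Let $G:B(a,r)\to\mathbf R^n$ be a local homeomorphism whose local inverses are locally Lipschitz with constant $c$. Then there is a function $g:B(G(a),r/c)\to B(a,r)$, Lipschitz with constant $c$, such that $G\circ g=\mathrm{id}$ and $g(G(a))=a$.

THEOREM 2.5 (*Whitney decomposition*) *Stein (1970).* Every bounded open set $\Omega\subset\mathbf R^d$ is a countable union of closed cubes $Q$, parallel to the axes and with disjoint interiors, such that

$$\operatorname{diam}Q\le\operatorname{dist}(Q,\mathbf R^d\setminus\Omega)\le4\operatorname{diam}Q.$$

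## 3. Square systems and convergence in a direction

Throughout this section $n\ge2$. We start with a uniform version of the theorem of Kovalev and Onninen.

LEMMA 3.1 *Let $\mathcal M\subset\mathbf R^{n\times n}$ be a compact set of nonsingular matrices, with $\|V\|\le L$ and $\|V^{-1}\|\le c$ for $V\in\mathcal M$. Let $G:B(a,r)\to\mathbf R^n$ be Lipschitz. Suppose that, for a fixed matrix $A$, the segment $[A,JG(x)]$ lies in $\mathcal M$ whenever $JG(x)$ exists. Then*

$$\|G(x)-G(y)\|\ge\|x-y\|/c\qquad\text{for } x,y\in B(a,r/(cL)).$$

**Proof.** The matrices $A^{-1}V$ with $[A,V]\subset\mathcal M$ form a compact set. They have no eigenvalues in $(-\infty,0]$, and hence they have positive determinants. By compactness, $A^{-1}G$ satisfies the assumptions of Theorem 2.3. Thus it is locally a quasiconformal homeomorphism.

The inverse of a quasiconformal map is quasiconformal (Väisälä, 1971), so the local inverses of $G$ belong to $W^{1,n}_{\rm loc}$. Since $G$ maps null sets to null sets, their derivatives are almost everywhere of the form $JG(x)^{-1}$. They are therefore locally Lipschitz with constant $c$.

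Take $g$ from Theorem 2.4. The function $g\circ G$ is defined on $B(a,r/(cL))$. Its set of fixed points contains $a$ and is closed in this ball. It is also open, because $G$ is locally injective. Hence $g\circ G$ is the identity, and the estimate follows. ■

In particular, if all elements of $\mathrm{co}_2\,\partial^BF(x^*)$ are nonsingular, then (3) holds near $x^*$. The lemma shrinks the ball, so it does not give (3) on a sector.

In the next proof we use the injectivity of $F+B$ for a whole family of linear maps $B$. Kirchheim and Székelyhidi (2008) used this device to study gradient sets in the plane.

PROPOSITION 3.1 *Let $D\subset\mathbf R^n$ be open and connected, let $F:D\to\mathbf R^n$ be Lipschitz, and let $K=\mathrm{cl}\,\mathcal J(F,D)$. If all elements of $\mathrm{co}_nK$ are nonsingular, then so are all elements of $\mathrm{co}\,K$.*

**Proof.** Suppose that $Vs_0=0$, where $V\in\mathrm{co}\,K$ and $s_0\neq0$. By Theorem 2.2 there are $A_0,\dots,A_n\in K$ such that

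$$0\in\mathrm{co}\{A_0s,\dots,A_ns\} \tag{4}$$

for $s=s_0$. For $s\ne0$, no $n$ of these vectors have $0$ in their convex hull. So whenever (4) holds, they are the vertices of an $n$-dimensional simplex with $0$ in its interior. This property survives small perturbations. Hence we may assume that $A_i=JF(p_i)$ with $p_i\in D$. Moreover, the set of $s$ satisfying (4) is open and closed in the connected set $\mathbf R^n\setminus\{0\}$. Thus (4) holds for every $s\ne0$.

For $s\ne0$ consider the cones

$$C_i(s)=\Big\{-\sum_{j\ne i}t_jA_js:\ t_j>0\Big\},\qquad i=0,\dots,n.$$

They are pairwise disjoint, $A_is\in C_i(s)$, and the sets $\{(s,v):s\ne0,\ v\in C_i(s)\}$ are open. A vector outside all the cones has the form $-Bs$, where

$$B=\sum_jt_jA_j,\qquad t_j\ge0,\quad\text{at most $n-1$ of the $t_j$ are nonzero}. \tag{5}$$

For such a matrix $B$ put $G=(F+B)/(1+\sum_jt_j)$. Let $A$ be one of the $A_j$ with $t_j>0$, or $A=A_0$ if there is none. Then $[A,JG(x)]\subset\mathrm{co}_nK$. By Lemma 3.1 with $\mathcal M=\mathrm{co}_nK$, each point of $D$ is the centre of a ball $U$ on which all the functions $F+B$, with $B$ as in (5), are injective.

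Consequently, for distinct $x,y\in U$ there is exactly one index $i$ such that

$$F(x)-F(y)\in C_i(x-y).$$

This index is locally constant in $(x,y)$. Since $n\ge2$, the pairs of distinct points of $U$ form a connected set, so the index depends only on $U$. Overlapping balls have the same index, and so it is constant throughout $D$.

On the other hand, $F(p_j+ts)-F(p_j)=tA_js+o(t)$ belongs to $C_j(ts)$ for small $t>0$. Thus the index equals $j$ for every $j$, a contradiction. ■

REMARK 3.1 For arbitrary compact sets $K\subset\mathbf R^{n\times n}$, $n\ge2$, the implication in Proposition 3.1 fails exactly when $n=2,4,8$. Indeed, if it fails, the first paragraph of the proof shows that the bilinear map $(t,s)\mapsto\sum_{i=1}^nt_i(A_i-A_0)s$ has no zero divisors. By Bott and Milnor (1958) and Kervaire (1958), such a map $\mathbf R^n\times\mathbf R^n\to\mathbf R^n$ exists only for $n=1,2,4,8$. Conversely, in the complex numbers, quaternions or octonions, let $K$ consist of the left multiplications by the $n+1$ vertices of a simplex with barycentre $0$.

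THEOREM 3.1 *Let $F:\mathbf R^n\to\mathbf R^n$, $n\ge2$, be Lipschitz near $x^*$, and let $u$ be a unit vector. Suppose that all elements of $\mathrm{co}_n\,\partial_u^BF(x^*)$ are nonsingular. Then:*

(a) *all elements of $\partial_uF(x^*)$ are nonsingular;*

(b) *for some $\alpha,\rho>0$, estimate (3) holds on $\mathrm{cl}\,S_\rho(x^*,u)$;*

(c) *if a sequence generated by (2) converges to $x^*$ in the direction $u$, then $F(x^*)=0$ and*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}<1.$$

**Proof.** For small $\rho$, Proposition 3.1 applies to $D=S_\rho(x^*,u)$. Hence the compact convex set $\mathcal C=\mathrm{co}\,\mathrm{cl}\,\mathcal J(F,D)$ consists of nonsingular matrices. This gives (a), and Theorem 2.1 gives (b).

For (c), put $e_k=x_k-x^*$. For large $k$ we have $V_k\in\mathcal C$, so $F(x_k)=V_k(e_k-e_{k+1})\to0$ and $F(x^*)=0$. By Theorem 2.1, $F(x_k)=W_ke_k$ with $W_k\in\mathcal C$. Therefore

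$$W_ke_k+V_k(e_{k+1}-e_k)=0. \tag{6}$$

Suppose that the upper limit in (c) is at least $1$. Then, along a subsequence,

$$\frac{\|e_k\|}{\|e_k\|+\|e_{k+1}\|}\to\lambda\le\frac12,\qquad V_k\to V,\qquad W_k\to W.$$

Dividing (6) by $\|e_k\|+\|e_{k+1}\|$ and passing to the limit, we obtain $(\lambda W+(1-2\lambda)V)u=0$. This matrix is a positive multiple of an element of $\mathcal C$, a contradiction. ■

The following example shows that (a), (b) and (c) all fail if only $n-1$ terms are used.

**Example.** Let $n\ge2$, and let $\{\omega_k\}$ be any positive sequence tending to $0$. We construct a Lipschitz function $F:\mathbf R^n\to\mathbf R^n$ with $F(0)=0$ such that, for $u=\mathbf e_1$:

- all elements of $\mathrm{co}_{n-1}\,\partial^B_uF(0)$ are nonsingular;
- $F$ has zeros $tu$ with arbitrarily small $t>0$;
- a sequence $x_k=t_ku$, $t_k>0$, generated by (2) tends to $0$, with $t_k\ge\omega_k$ for all large $k$ and $t_{k+1}>t_k$ for infinitely many $k$.

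Let $v_1,\dots,v_n\in\mathbf R^{n-1}$ be the vertices of a simplex with barycentre $0$. Any $n-1$ of them are linearly independent. Let $\beta_1,\dots,\beta_n$ be translates of one smooth function with values in $[0,1]$. We choose them with disjoint supports in $(1,5/4)$, and with $\beta_1=1$ on an interval $T$. Define $z:(0,\infty)\to\mathbf R^{n-1}$ by

$$z(t)=\sum_i\beta_i(t)v_i\quad(1\le t\le2),\qquad z(2t)=z(t),$$

and put $Z(t)=\int_0^tz$. Both $z$ and $Z$ vanish on the intervals $2^j[5/4,2]$, $j\in\mathbf Z$.

Let $g$ be a smooth function on $(0,\infty)$ with $g(2t)=2g(t)$. On $[1,2]$ we require that $g(t)=t-3/4$ to the left of $T$ and $g(t)=t-3/2$ to the right of $T$.

The sequence $\{t_k\}$ consists of consecutive blocks, numbered $j=0,1,\dots$. Block $j$ is

$$2^{-j}\big(3/2+(-1)^la_l\big),\qquad l=1,\dots,2N_j,$$

where $a_1,a_2,\dots$ are distinct numbers in $(1/16,1/8)$. Choose $N_j$ so large that $\omega_k\le2^{-j-1}$ for all indices $k$ after block $j$. Then $t_k\ge\omega_k$ after block $0$.

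Put $d_k=g(t_k)/(t_k-t_{k+1})$. Inside a block $d_k=a_l/(a_l+a_{l+1})$, and at its end $d_k=a_l/(3/4+a_l+a_1/2)$. Hence $1/16\le d_k\le1$. Take a smooth function $\psi$, supported in $(-1,1)$, with $\psi(0)=0$, $\psi'(0)=1$ and $|\psi'|\le1$. Set

$$h(t)=g(t)+\sum_k(d_k-1)\,r_k\,\psi\big((t-t_k)/r_k\big).$$

Here the $r_k>0$ are so small that the supports are disjoint and lie in the sets $2^{-j}\{t:1/16<|t-3/2|<1/8\}$. Then $h'$ is bounded, and $h'(t)\ge1/16$ whenever $z(t)\ne v_1$. Moreover,

$$h(3\cdot2^{-j-1})=0,\qquad t_{k+1}=t_k-h(t_k)/h'(t_k). \tag{7}$$

For $\varepsilon>0$ define, on the convex cone $\{(t,w)\in\mathbf R\times\mathbf R^{n-1}:\|w\|<t\}$,

$$F(t,w)=\big(\varepsilon h(t)-\langle z(t),w\rangle,\ Z(t)+w\big).$$

Its Jacobian matrix is

$$JF(t,w)=\begin{pmatrix}\varepsilon h'(t)-\langle z'(t),w\rangle&-z(t)^T\\ z(t)&I\end{pmatrix}.$$

Since $t\|z'(t)\|$ is bounded, $F$ is Lipschitz. Extend it to a Lipschitz function on $\mathbf R^n$; then $F(0)=0$. The second and third properties follow from (7), because $z$ and $Z$ vanish at the points concerned.

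It remains to choose $\varepsilon$. Let $P$ be the closure of $\{(h'(t),z(t)):t>0\}$. The term $\langle z'(t),w\rangle$ tends to $0$ when $(t,w)\to0$ in the direction $u$. Hence every element of $\mathrm{co}_{n-1}\,\partial_u^BF(0)$ has the form

$$\begin{pmatrix}\varepsilon\sigma&-\zeta^T\\ \zeta&I\end{pmatrix},\qquad(\sigma,\zeta)\in\mathrm{co}_{n-1}P,$$

and its determinant is $\varepsilon\sigma+\|\zeta\|^2$. The vector $\zeta$ is a nonnegative combination of at most $n-1$ of the $v_i$. If $\zeta=0$, every point of $P$ used with a positive coefficient therefore has second component $0$, and so $\sigma\ge1/16$. Thus $\|\zeta\|$ is bounded away from $0$ on the compact set $\mathrm{co}_{n-1}P\cap\{\sigma\le0\}$. For small $\varepsilon$, all the determinants are positive. ■

## 4. Systems with one additional equation or unknown

We first observe that, for the openness of piecewise affine functions, an additional unknown costs only one more term.

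PROPOSITION 4.1 *Let $G:\mathbf R^{n+1}\to\mathbf R^n$ be continuous and piecewise affine, with finitely many polyhedral pieces. If all elements of $\mathrm{co}_3\,\mathcal J(G)$ have rank $n$, then $G$ is open.*

**Proof.** Near any point, $G$ is a translate of a function $H$ which is linear on each cone of a finite polyhedral fan. The images of the full-dimensional cones are $n$-dimensional polyhedral cones. If they cover $\mathbf R^n$, then $H$ maps neighbourhoods of $0$ onto neighbourhoods of $0$, as required.

Suppose that they do not. Their bounding hyperplanes cut $\mathbf R^n$ into chambers, and the range of $H$ is a union of closed chambers. So some wall has the range on exactly one side. Let $y$ be its normal pointing to that side. Choose a relative interior point $H(x)$ of the wall, outside the images of all cones of dimension at most $n-2$.

Then $x$ is a local minimizer of $\langle y,H\rangle$, and it lies in the relative interior of a cone $\sigma$ of dimension at least $n-1$. The gradients $A^Ty$ of $\langle y,H\rangle$ on the full-dimensional cones containing $\sigma$ are orthogonal to $\sigma$, and $0$ lies in their convex hull. Since $\dim\sigma^\perp\le2$, Theorem 2.2 gives $V\in\mathrm{co}_3\,\mathcal J(G)$ with $V^Ty=0$, a contradiction. ■

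Our main result shows that Lipschitz functions behave differently.

THEOREM 4.1 *Let $m\ge1$ and $n\ge2^{11m^2}$. There are Lipschitz functions $F:\mathbf R^n\to\mathbf R^{n+1}$ and $G:\mathbf R^{n+1}\to\mathbf R^n$ such that:*

(a) *the sets $\mathcal J(F)$ and $\mathcal J(G)$ are finite, and hence contain all limiting Jacobians of $F$ and $G$, respectively;*

(b) *all elements of $\mathrm{co}_m\,\mathcal J(F)$ and $\mathrm{co}_m\,\mathcal J(G)$ have rank $n$;*

(c) *$F$ vanishes on a line through $0$;*

(d) *$G(0)=0$ and one component of $G$ is nonnegative everywhere.*

The proof rests on two definitions and three lemmas.

DEFINITION 4.1 A *splitting tree* in $\mathbf R^d$ is a finite rooted tree of points of $\mathbf R^d$ in which each node $w$ other than a leaf has exactly two children,

$$w+\mathbf e_i\quad\text{and}\quad w-\delta\,\mathbf e_i.$$

Here $i$ and $\delta\in(0,1]$ depend on the node, and no coordinate is split twice on one branch. For matrices, the coordinates are the entries.

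Such a tree has at most $2^d$ leaves. The first lemma is a form of convex integration (Gromov, 1986; Müller and Šverák, 2003). We prove it because we must control the Jacobian at every point of differentiability, not merely almost everywhere.

LEMMA 4.1 *Let a splitting tree of $q\times d$ matrices have root $A_0$ and set of leaves $K$, and let $\varepsilon>0$. There is a Lipschitz function $F:\mathbf R^d\to\mathbf R^q$ such that $\mathcal J(F)$ is finite and lies within distance $\varepsilon$ of $K$. Moreover, $F(x)\ge A_0x$ componentwise, with equality whenever some coordinate of $x$ is an integer.*

**Proof.** Let $H$ be the height of the tree. Choose $\eta>0$ smaller than all its numbers $\delta$, with $H\eta\sqrt d<\varepsilon$. To a node $\nu$ which is split at the entry $(i,j)$, with the number $\delta$, assign the function

$$\varphi_\nu(x)=\max\Big\{0,\ \frac\eta4+\min(x_j,-\delta x_j)-\eta\sum_{l\ne j}|x_l|\Big\}\,\mathbf e_i.$$

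Its support lies in the interior of $Q_0=[-1/2,1/2]^d$ and consists of $2^d$ simplices. On each of them, $J\varphi_\nu$ is within $\eta\sqrt d$ of the increment leading from $\nu$ to one of its children. We label the interior of the simplex with that child, and we label $\mathrm{int}\,Q_0\setminus\mathrm{supp}\,\varphi_\nu$ with $\nu$. We call these open sets the *cells*.

We now construct functions $F_k$ and generations of labelled cubes. Start with $F_0(x)=A_0x$ and the unit cubes of the integer lattice, labelled with the root. A cube labelled with a leaf is called *final* and is left unchanged from then on. Consider any other cube of generation $k$, with centre $a$, side $r$ and label $\nu$. On it we put

$$F_{k+1}(x)=F_k(x)+r\varphi_\nu\big((x-a)/r\big),$$

and we decompose its rescaled cells by Theorem 2.5. The resulting cubes, with the labels of their cells, form generation $k+1$. Elsewhere $F_{k+1}=F_k$.

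On every cube of generation $k$, the function $F_k$ is affine. Its Jacobian there is $A_0$ plus at most $H$ Jacobians of the functions $\varphi_\nu$, so only finitely many matrices occur in the whole construction. Let $L$ be the largest of their norms. Let $K'$ be the set of those occurring on final cubes; it lies within $\varepsilon$ of $K$.

Each modification keeps the boundary values on its cube, and so preserves the Lipschitz constant $L$. The cubes of generation $k$ have side at most $2^{-k}$. Hence $F_k$ converges uniformly to a Lipschitz function $F$, and the last assertion of the lemma holds.

It remains to prove that $\mathcal J(F)\subset K'$. A nonfinal cube contains a cube of the next generation which is labelled with a child and whose side is at least a fixed fraction of its own. Using this at most $H$ times, we find $\theta>0$ such that

$$\text{every labelled cube of side $r$ contains a final cube of side at least $\theta r$.} \tag{8}$$

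Fix $x\in\mathbf R^d$. We claim that there are cubes $R_l$, contained in final cubes, with sides $r_l\to0$ and $\operatorname{dist}(x,R_l)=O(r_l)$. This is clear if $x$ lies in a final cube. It follows from (8) if $x$ lies in a cube of every generation. Otherwise $x$ lies on the boundary of a cell $\Omega$. The cell is polyhedral, so it contains a truncated open cone with vertex $x$. Let $y_l\to x$ along the axis of this cone. By Theorem 2.5, a Whitney cube of $\Omega$ containing $y_l$ has side comparable to $\|y_l-x\|$. Again (8) gives the claim.

If $F$ is differentiable at $x$, the function $y\mapsto F(y)-F(x)-JF(x)(y-x)$ is affine on $R_l$ and of size $o(r_l)$ there. Its derivative on $R_l$ therefore tends to $0$. Since $K'$ is finite, $JF(x)\in K'$. ■

We now need a splitting tree whose root has a zero column, while all convex combinations of $m$ leaves have full rank. As in Valiant (1979), we encode matrices by weighted graphs.

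DEFINITION 4.2 A *network* is a finite directed acyclic graph without multiple edges, with a distinguished vertex $s$ having no incoming edges and two distinguished vertices $o_1,o_2$ having no outgoing edges. Let $E$ be its set of edges. For weights $w\in\mathbf R^E$, let $\phi_i(w)$ be the sum, over all directed paths from $s$ to $o_i$, of the product of the weights on the path.

A *scheme* is a network together with a splitting tree in $\mathbf R^E$ whose root vanishes on all edges leaving $s$. A set of leaves is *good* if

$$\phi_1(w)\ne0\quad\text{or}\quad\phi_2(w)>0 \tag{9}$$

at every point $w$ of its convex hull.

Condition (9) says that $\phi=(\phi_1,\phi_2)$ avoids the closed downward half-line from the origin. We shall enforce it by moving $\phi$ first upwards and then sideways, along the curves $t\mapsto(\pm\kappa_jt,(-\delta)^jp(t))$ given by the next lemma.

LEMMA 4.2 *Let $r\ge1$ be an integer and let $\varepsilon,R,t_0>0$. There are $\delta\in(0,1)$, numbers $\kappa_0,\dots,\kappa_r>R/t_0$ and a polynomial $p(t)=\sum_{i=0}^r\gamma_it^{i+1}$ such that, for each $j=0,\dots,r$ and each $t\ge0$, at least one of the following holds:*

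(i) *$\kappa_jt<\varepsilon$ and $(-\delta)^jp(t)>-\varepsilon$;*

(ii) *$(-\delta)^jp(t)>R$;*

(iii) *$\kappa_jt>R$.*

**Proof.** Let $\lambda$ be large. Put $\rho_0=1$ and $\rho_j=\lambda^{1/j}\rho_{j-1}$. By induction,

$$\rho_j^{\,j+1}=\lambda^j\rho_1\cdots\rho_j. \tag{10}$$

Define

$$\delta=\frac1\lambda,\qquad p(t)=\lambda^{-1/3}\,t\prod_{i=1}^r\Big(1-\frac t{\rho_i}\Big),\qquad\kappa_j=\rho_j^{-1}\lambda^{-2/(3(j+1))}.$$

For $t=0$, (i) holds. Fix $j$ and write a positive $t$ as $\rho_j\lambda^{\theta/(j+1)}$, so that $\kappa_jt=\lambda^{(\theta-2/3)/(j+1)}$.

If $\theta\le0$, then $|1-t/\rho_i|$ is at most $\rho_j/\rho_i$ for $i\le j$, and at most $1$ for $i>j$. By (10), $\delta^j|p(t)|\le\lambda^{-1/3}$. If $0\le\theta\le1/2$, then $\rho_j\le t<\rho_{j+1}$, and so $(-1)^jp(t)\ge0$. In both cases $\kappa_jt\le\lambda^{-1/(6(r+1))}$, which gives (i).

If $1/2\le\theta\le3/4$, then, uniformly as $\lambda\to\infty$, we have $t/\rho_i\to\infty$ for $i\le j$ and $t/\rho_i\to0$ for $i>j$. By (10),

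$$(-\delta)^jp(t)=(1+o(1))\lambda^{\theta-1/3},$$

which gives (ii).

If $\theta\ge3/4$, then $\kappa_jt\ge\lambda^{1/(12(r+1))}$, which gives (iii).

Finally, replace $p(t)$ by $p(Mt)$ and $\kappa_j$ by $M\kappa_j$, with $M$ large, to obtain $\kappa_j>R/t_0$. ■

LEMMA 4.3 *Let $r\ge1$. Suppose that every set of fewer than $r$ leaves of a scheme is good, and that each leaf is given one of the colours $1,\dots,r$. One can add at most $64^r$ vertices and $64^r$ edges, and continue the tree below its old leaves, to obtain a scheme with the following property. A set of at most $r$ new leaves is good whenever the set of their ancestors among the old leaves is good or contains all $r$ colours.*

**Proof.** *The constants.* Let $R>0$ bound $|\phi_1|$ and $|\phi_2|$ on the convex hull of all old leaves. Consider a convex combination $w=\sum_{c=1}^r\mu_cw^c$, where $w^c$ is an old leaf of colour $c$, and put $t=\mu_1\cdots\mu_r$. If $t=0$, then (9) holds by assumption. By compactness there are $\varepsilon,t_0>0$ such that, for all these combinations,

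$$t\le t_0\quad\Longrightarrow\quad|\phi_1(w)|\ge\varepsilon\ \text{ or }\ \phi_2(w)\ge\varepsilon. \tag{11}$$

Take $\delta$, $\kappa_j$ and $p(t)=\sum\gamma_it^{i+1}$ from Lemma 4.2.

*The network.* Put $b_0=o_2$ and add vertices $b_1,\dots,b_r$. For $i=1,\dots,r$, join $b_i$ to $b_{i-1}$ by a new directed path with $r$ edges $f_{i1},\dots,f_{ir}$. Give $f_{ic}$ the colour $c$.

By a *ladder* over a finite set of states, one of which is called initial, we mean the following graph. Level $0$ consists of the vertex $s$, which represents the initial state. Each of the levels $1,\dots,r$ has one new vertex for each state. All edges from level $c-1$ to level $c$ are present, and they have the colour $c$.

Let $\Sigma=\{-1,1\}^r$, with componentwise multiplication and identity $\mathbf 1$. Add a first ladder over $\Sigma$, with initial state $\mathbf 1$. Add a second ladder over $\Sigma\times\{0,\dots,r\}$, with initial state $(\mathbf 1,0)$. Finally, add the following edges with fixed weights:

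- from the state $g$ at level $r$ of the first ladder to $b_i$, with weight $\gamma_ig_1\cdots g_i$, for $i=0,\dots,r$;
- from the state $(g,j)$ at level $r$ of the second ladder to $o_1$, with weight $\kappa_j$.

The number of new edges, and also of new vertices, is at most

$$r^2+r4^r+r(r+1)^24^r+2(r+1)2^r\le64^r.$$

*The tree.* Extend every old node by the fixed weights and by zero on all the coloured edges. The root still vanishes on the edges leaving $s$. Below an old leaf of colour $c$, perform three groups of splittings in succession.

1. Split each of the edges $f_{1c},\dots,f_{rc}$ into the values $\pm1$. On a given branch, let $\sigma\in\Sigma$ be the vector of these values.
2. For each state $g$ at level $c-1$ of the first ladder, split the edge from $g$ to $g\sigma$ into the values $1$ and $-\delta$. On a given branch, write its value as $(-\delta)^{\iota(g)}$, where $\iota(g)\in\{0,1\}$.
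3. For each state $(g,j)$ at level $c-1$ of the second ladder, split the edge from $(g,j)$ to $(g\sigma,\,j+\iota(g))$ into the values $\pm1$. The addition is modulo $r+1$.

All other coloured edges keep the value $0$.

*Verification.* Let $w'$ be a convex combination of a set of at most $r$ new leaves. Let $w$ be the corresponding combination of their ancestors, and let $\phi'$ refer to the new network. Every new path starting at $s$ and ending at $o_1$ or $o_2$ crosses a whole ladder. If some colour is missing among the ancestors, all new edges of that colour vanish at $w'$. Then $\phi'(w')=\phi(w)$, so goodness is inherited.

Now suppose that all colours occur. Then there is exactly one new leaf of each colour $c$. Let $\mu_c$ be its coefficient and $\sigma^c$ its sign vector, and put $t=\mu_1\cdots\mu_r$. An edge of colour $c$ carries $\mu_c$ times its value at this leaf.

At the leaf of colour $c$, exactly one edge leaving each ladder vertex of level $c-1$ is nonzero. Hence only one path contributes in each ladder. In the first ladder it ends at $g=\sigma^1\cdots\sigma^r$ and has the product $(-\delta)^jt$, for some $j\in\{0,\dots,r\}$. In the second ladder it ends at $(g,j)$, with the same $g$ and $j$, and has the product $\pm t$. The path from $b_i$ to $o_2$ has the product $g_1\cdots g_i\,t^i$, and these signs cancel those in the fixed weights. Therefore

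$$\phi_1'(w')=\phi_1(w)\pm\kappa_jt,\qquad\phi_2'(w')=\phi_2(w)+(-\delta)^jp(t).$$

Apply Lemma 4.2. In case (iii) we have $\phi_1'(w')\ne0$, and in case (ii) we have $\phi_2'(w')>0$. If neither occurs, then (i) holds and $t\le R/\kappa_j<t_0$. By (11), we again have $\phi'_1(w')\neq0$ or $\phi'_2(w')>0$. ■

**Proof (of Theorem 4.1).** For $r=0,\dots,m$ we construct a scheme in which every set of at most $r$ leaves is good. For $r=0$, take the vertices $s,o_1,o_2$, no edges, and a tree with one node.

Suppose that the scheme for $r-1$ has at most $N$ vertices and $N$ edges, and hence at most $2^N$ leaves. We use random colourings, as in the colour-coding method of Alon, Yuster and Zwick (1995). A uniformly random colouring with $r$ colours gives distinct colours to $r$ given leaves with probability $r!/r^r\ge3^{-r}$. Take $r3^rN$ independent colourings. The expected number of $r$-element sets of leaves which receive distinct colours in none of them is at most $2^{rN}e^{-rN}<1$. So we may fix colourings for which there is no such set.

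Apply Lemma 4.3 to these colourings one after another, letting new leaves inherit the colours of their ancestors. Sets of fewer than $r$ leaves remain good throughout, so the lemma stays applicable. Consider a set of at most $r$ leaves of the last scheme. If it has fewer than $r$ ancestors among the original leaves, its set of ancestors is good at every stage. Otherwise its ancestors receive all the colours at some stage, and they form a good set at all later stages. This completes the induction step.

The numbers of vertices and of edges are now at most $N(1+r3^r64^r)\le2^{9r}N$. The scheme for $r=m$ therefore has at most $3\cdot2^{9m(m+1)/2}\le2^{11m^2}$ vertices. Add isolated vertices until there are exactly $n+2$.

Define an $(n+1)\times n$ matrix $A(w)$ as follows. Its columns are indexed by the vertices other than $o_1,o_2$, its rows by the vertices other than $s$, and

$$(A(w)x)_v=\sum_{(v',v)\in E}w_{(v',v)}\,x_{v'}-x_v,\qquad\text{where } x_{o_1}=x_{o_2}=0.$$

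Each weight occupies its own entry, and the remaining entries are constant. Thus $A$ is affine and turns our tree into a splitting tree of matrices. Let $A_0$ be its root and $K$ its set of leaves. The column of $A_0$ with index $s$ is zero.

Suppose that $A(w)x=0$. Induction along the acyclic graph shows that, for $v\ne o_1,o_2$, the coordinate $x_v$ equals $x_s$ times the sum of the path products from $s$ to $v$. The rows $o_1,o_2$ then give $x_s\phi(w)=0$. So $A(w)$ has rank $n$ whenever $\phi(w)\ne0$. By (9), all elements of the compact set $\mathrm{co}_mK$ have rank $n$. Choose $\varepsilon>0$ so that the same holds for all matrices within $\varepsilon$ of this set.

Apply Lemma 4.1 to this tree to obtain $F$, and to the transposed tree to obtain $G$. Then (a) and (b) hold. Since $n\ge2$, each point $\tau\mathbf e_s$ has a zero coordinate, so $F(\tau\mathbf e_s)=\tau A_0\mathbf e_s=0$. This proves (c). Finally, $G(0)=0$ and $G_s(x)\ge(A_0^Tx)_s=0$ for all $x$, which proves (d). ■

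COROLLARY 4.1 *Let $m(n)$ be the least positive integer $m$ such that, for every Lipschitz function $F:\mathbf R^n\to\mathbf R^{n+1}$, full rank of all elements of $\mathrm{co}_m\,\partial^BF(x^*)$ implies (3) near $x^*$. Then*

$$\sqrt{(\log_2n)/11}<m(n)\le n+2.$$

*The same bounds hold for functions $\mathbf R^{n+1}\to\mathbf R^n$, with (3) replaced by the property that neighbourhoods of $x^*$ are mapped onto neighbourhoods of its image.*

**Proof.** The lower bounds follow from Theorem 4.1. For the upper bounds, apply Theorem 2.2 in $\mathbf R^{n+1}$ to an equation $Vx=0$ or $V^Ty=0$. It shows that full rank of all combinations of $n+2$ limiting Jacobians implies full rank of the whole generalized Jacobian. Theorem 2.1 then gives (3). In the second case, the interior mapping theorem of Pourciau (1977) states that full rank of the generalized Jacobian implies the required property. ■

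## References

ALON N., YUSTER R., ZWICK U. (1995) Color-coding. *Journal of the ACM*, 42, 844–856.

BOTT R., MILNOR J. (1958) On the parallelizability of the spheres. *Bulletin of the American Mathematical Society*, 64, 87–89.

CHANEY R.W. (1982) Second-order sufficiency conditions for nondifferentiable programming problems. *SIAM Journal on Control and Optimization*, 20, No. 1.

CLARKE F.H. (1976) On the inverse function theorem. *Pacific Journal of Mathematics*, 64, 97–102.

CLARKE F.H. (1983) *Optimization and Nonsmooth Analysis*. Wiley, New York.

GOWDA M.S. (2004) Inverse and implicit function theorems for H-differentiable and semismooth functions. *Optimization Methods and Software*, 19, 443–461.

GROMOV M. (1986) *Partial Differential Relations*. Springer, Berlin.

JOHN F. (1968) On quasi-isometric mappings, I. *Communications on Pure and Applied Mathematics*, 21, 77–110.

JOKKA T.Y. *On the q-superlinear convergence of Newton's method for solving nonsmooth equations*. Institute of Mathematics, University of Łódź.

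KERVAIRE M. (1958) Non-parallelizability of the $n$-sphere for $n>7$. *Proceedings of the National Academy of Sciences USA*, 44, 280–283.

KIRCHHEIM B., SZÉKELYHIDI L. (2008) On the gradient set of Lipschitz maps. *Journal für die reine und angewandte Mathematik*, 625, 215–229.

KOVALEV L.V., ONNINEN J. (2011) On invertibility of Sobolev mappings. *Journal für die reine und angewandte Mathematik*, 656, 1–16; arXiv:0812.2350, Theorem 1.

KUMMER B. (1991) Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization. *Journal of Optimization Theory and Applications*, 70, 561–582.

MÜLLER S., ŠVERÁK V. (2003) Convex integration for Lipschitz mappings and counterexamples to regularity. *Annals of Mathematics*, 157, 715–742.

POURCIAU B.H. (1977) Analysis and optimization of Lipschitz continuous mappings. *Journal of Optimization Theory and Applications*, 22, 311–351.

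QI L., SUN J. (1993) A nonsmooth version of Newton's method. *Mathematical Programming*, 58, 353–367.

STEIN E.M. (1970) *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton.

VÄISÄLÄ J. (1971) *Lectures on n-Dimensional Quasiconformal Mappings*. Lecture Notes in Mathematics 229, Springer, Berlin.

VALIANT L.G. (1979) Completeness classes in algebra. *Proceedings of the 11th ACM Symposium on Theory of Computing*, 249–261.
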